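# Negative Mixing Weights under Unequal Data Splits: A Sharp Logarithmic Gain, Attained on the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms such as DESTRESS accept mixing matrices with negative entries, because these can mix faster than stochastic matrices. We ask how large this advantage can be when the agents hold different numbers of samples and mixing must preserve the sample-weighted average. We prove that, on every network of $n$ agents and for every data split, each signed mixing matrix is spectrally dominated by a nonnegative one on the same links, up to a factor $O(\log n)$. The factor does not depend on the sample sizes, however unbalanced they are. It is attained on the two-dimensional grid: negative weights improve the optimal spectral gap of the grid by at most a constant under the equal split, but by $\Omega(\log n)$ under an explicit split with polynomially bounded sizes. The upper bound rests on an exact local factorization of squared Euclidean distances, whose cost over all length scales is bounded by one entropy term.

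## 1 Introduction

In decentralized finite-sum optimization, $n$ agents on a graph $\mathcal G=(\mathcal V,\mathcal E)$ minimize
$$f(x)=\sum_{i=1}^n\frac{m_i}{N}f_i(x),\qquad N=\sum_{i=1}^n m_i,$$
where $f_i$ is the average loss over the $m_i$ samples of agent $i$. The agents communicate by applying a mixing matrix $W$ supported on $\mathcal G$. The round complexities of DESTRESS [LLC21] and its successor DEAREST [LY22] depend on $W$ through the factor $(1-\alpha)^{-1/2}$, where $\alpha$ is the mixing rate.

Two side remarks of Li, Li and Chi [LLC21] motivate this paper. First, they allow negative entries in $W$, pointing out that the fastest distributed linear averaging (FDLA) matrices of [XB04] can have a much better rate. Second, they assume equal $m_i$, and note in a footnote that unequal splits can be handled by reweighting. One way to reweight is to rescale the local losses, which changes their smoothness constants. The other is to let $W$ preserve the sample-weighted average.

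Under the second option the two remarks interact. A stable mixing matrix for the equal split has entries of magnitude at most one. With unequal sizes, a small agent can put large positive and negative weights on large neighbors without causing instability. How much can negative weights then gain, and does the gain grow with the imbalance?

### 1.1 Our contributions

Let $\gamma_\pm$ be the largest spectral gap $1-\alpha$ over all mixing matrices for a given graph and split. Let $\gamma_+$ be the largest gap over the nonnegative ones.

- **An upper bound independent of the split.** We always have $\gamma_\pm\lesssim\gamma_+\log n$. More strongly, the entire Dirichlet form of a signed matrix is at most $O(\log n)$ times that of a single nonnegative matrix (Theorem 1).
- **A matching lower bound on the grid.** On the two-dimensional grid, there are integer sample sizes $m_i\le n^{10}$ for which $\gamma_\pm\gtrsim\gamma_+\log n$ (Theorem 2). Thus bounded degree, which limits the gain under the equal split, no longer does so under unequal splits, even for planar networks.

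| Network | Equal split | Worst split |
|---|---|---|
| Path, or any tree | at most $2$ | at most $2$ |
| Two-dimensional grid | at most $8$ | $\Theta(\log n)$ |
| Worst graph on at most $n$ agents | $\Theta(\log n)$ | $\Theta(\log n)$ |

*Table 1: The gain $\gamma_\pm/\gamma_+$ from negative weights. The constant entries are elementary (Fact 1).*

**Comparisons with existing bounds.** The best general comparison we know of in the literature passes through the weighted vertex expansion $\psi$. The isoperimetric inequality of Eldar and Harrow [EH17] and Crosson and Bowen [CB17] applies to signed matrices and gives $\gamma_\pm\lesssim\psi$. Kwok, Lau and Tung [KLT22], sharpening Olesker-Taylor and Zanetti [OZ21], prove $\gamma_+\gtrsim\psi^2/\log\Delta$ for maximum degree $\Delta\ge2$. Together these give
$$\gamma_\pm\lesssim\sqrt{\gamma_+\log\Delta}.$$
This permits a quadratic speedup, and a ratio that grows without bound with the imbalance at fixed $n$. Theorem 1 excludes both.

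### 1.2 Additional related works

**Design of mixing weights.** For the equal split, $\gamma_\pm$ and $\gamma_+$ are the values of the FDLA problem [XB04] and the fastest mixing Markov chain problem [BDX04]. Olshevsky and Tsitsiklis [OT06] showed that negative entries do not overcome the quadratic convergence time on a path. A related question for quantum Hamiltonians is studied in [CAHY20], where signs are removed entry by entry and the ground state may change.

**Techniques.** Our duality step follows Roch [Roc05]. Lemma 2 is a discrete relative of the identity between mutual information and estimation error in Gaussian channels [GSV05], with a quadratic regularization in the spirit of [LL86]. Charging length scales to a total budget of $\log n$ is familiar from measured descent [KLMN05]. We also use Le Cam's two-point argument and the Gaussian Poincaré inequality of [Pis86].

### 1.3 Paper organization and notation

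Section 2 gives the definitions and the procedure that removes negative weights. Section 3 states the guarantees, and Section 4 concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\preceq$ for the positive semidefinite order, and $\log$ for the natural logarithm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Throughout,
$$D=\operatorname{diag}(m_1,\dots,m_n),\qquad \|u\|_m^2=u^\top Du,\qquad \operatorname{Var}_m(u)=\min_{c\in\mathbb R}\|u-c\mathbf 1\|_m^2 .$$

## 2 Preliminaries and Proposed Procedure

### 2.1 Preliminaries

**Mixing.** A matrix is *supported on $\mathcal G$* if its $(i,j)$ entry vanishes whenever $i$ and $j$ are distinct and nonadjacent.

**Definition 1 (Mixing matrix and mixing rate).** A *mixing matrix* is a real matrix $W$ supported on $\mathcal G$ with $W\mathbf 1=\mathbf 1$ and $m^\top W=m^\top$. Its *mixing rate* $\alpha(W)$ is the operator norm of $W-\mathbf 1m^\top/N$ with respect to $\|\cdot\|_m$.

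For equal sizes this is the definition in [LLC21]. No symmetry is required, and multiplying all $m_i$ by a common factor changes nothing.

**Dirichlet forms.** Define $\mathcal L(W)=D-\frac12(DW+W^\top D)$. This matrix is symmetric, is supported on $\mathcal G$, and annihilates $\mathbf 1$. The matrix $W$ preserves both $\mathbf 1$ and its orthogonal complement for $\|\cdot\|_m$. Hence $\alpha(W)\le1$ implies
$$(1-\alpha(W))\operatorname{Var}_m(u)\le u^\top\mathcal L(W)u\le 2\|u\|_m^2. \tag{1}$$

Call a symmetric matrix $M$ a *signed Laplacian* if it is supported on $\mathcal G$, $M\mathbf 1=0$, and $0\preceq M\preceq D$. By (1), $\mathcal L(W)/2$ is one. Conversely, a signed Laplacian $M$ gives a mixing matrix $W=I-D^{-1}M$ with
$$\mathcal L(W)=M,\qquad 1-\alpha(W)=\min_{u\text{ nonconstant}}\frac{u^\top Mu}{\operatorname{Var}_m(u)}. \tag{2}$$

### 2.2 Removing the negative weights

Let $\mathcal P$ be the set of edge weights $p\in\mathbb R_{\ge0}^{\mathcal E}$ with $\sum_{j}p_{ij}\le m_i$ for every $i$. Let $L_p$ be the ordinary Laplacian,
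$$u^\top L_pu=\sum_{\{i,j\}\in\mathcal E}p_{ij}(u_i-u_j)^2 .$$
For $p\in\mathcal P$ we have $L_p\preceq2D$, so (2) applies to $L_p/2$.

**Algorithm 1.** The input is a mixing matrix $W$ with $\alpha(W)\le1$.

1. Solve the semidefinite program: maximize $\tau\in[0,1]$ subject to $p\in\mathcal P$ and $\tau\mathcal L(W)\preceq L_p/2$.
2. Output $P=I-\frac12D^{-1}L_p$.

The output is a nonnegative mixing matrix on the same graph. For the equal split it is symmetric and doubly stochastic.

## 3 Performance Guarantees

### 3.1 Assumptions

We assume only that $\mathcal G$ is undirected and connected, that $n\ge2$, and that the $m_i$ are positive reals. Two easy cases serve as a baseline. They are proved in Appendix C.

**Fact 1.** On a tree, $\gamma_\pm\le2\gamma_+$ for every split. Under the equal split, $\gamma_\pm\le4\sqrt\Delta\,\gamma_+$ on every graph of maximum degree $\Delta$.

### 3.2 Main theorems

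The first theorem is proved in Appendix A.

**Theorem 1 (Domination by nonnegative weights).** There is a universal constant $C$ such that, for every graph, every split and every mixing matrix $W$ with $\alpha(W)\le1$, the output $P$ of Algorithm 1 satisfies
$$\mathcal L(W)\preceq C\log n\cdot\mathcal L(P).$$
In particular, $1-\alpha(P)\ge(1-\alpha(W))/(C\log n)$, and $\gamma_\pm\le C\gamma_+\log n$.

The second theorem, proved in Appendix B, shows that the logarithm is needed on a standard topology.

**Theorem 2 (Logarithmic gain on grids).** Suppose $\mathcal G$ contains the $q\times q$ grid as an induced subgraph, with $q\ge5$. Then there are integer sample sizes $1\le m_i\le n^{10}$ for which $\gamma_\pm\gtrsim\gamma_+\log q$.

The next two consequences are proved in Appendix C.

**Corollary 1 (Worst-case gain).** On the square grid with $n$ agents, the supremum of $\gamma_\pm/\gamma_+$ over all splits is $\Theta(\log n)$. The supremum over all graphs with at most $n$ agents is also $\Theta(\log n)$, whether the splits are arbitrary or equal.

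In the equal-split setting of [LLC21], restricting DESTRESS to symmetric doubly stochastic matrices therefore increases its round bound by at most $O(\sqrt{\log n})$ on any graph. Its gradient complexity bound is unchanged. This compares guarantees expressed through $\alpha$; it is not a lower bound for arbitrary communication protocols.

Independence of the split is also useful when the weights are squared amplitudes of a ground state, which can be arbitrarily small.

**Corollary 2 (Hermitian matrices).** Let $H$ be a Hermitian matrix supported on $\mathcal G$, with $0\preceq H\preceq I$ and $Hv=0$ for a vector $v$ with no zero entries. There is a real symmetric $H'$ supported on $\mathcal G$, with nonpositive off-diagonal entries, such that $0\preceq H'\preceq I$, $H'|v|=0$, and the ordered eigenvalues satisfy $\lambda_k(H)\lesssim\lambda_k(H')\log n$ for every $k$.

## 4 Conclusions

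Negative mixing weights improve the spectral gap by at most $O(\log n)$, however the data are split, and an unequal split realizes this gain on the grid. The lower bound is asymptotic: its constant is small and its split is very skewed, so we do not claim a visible effect on small networks. It remains open how the gain on a grid depends on $\max_im_i/\min_im_i$ when this ratio is moderate.

## References

- [BDX04] S. Boyd, P. Diaconis, L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.
- [CAHY20] E. Crosson, T. Albash, I. Hen, A. P. Young. De-signing Hamiltonians for quantum adiabatic optimization. *Quantum*, 2020.
- [CB17] E. Crosson, J. Bowen. Quantum ground state isoperimetric inequalities for the energy spectrum of local Hamiltonians. arXiv:1703.10133.
- [EH17] L. Eldar, A. Harrow. Local Hamiltonians whose ground states are hard to approximate. *FOCS*, 2017.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
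- [KLMN05] R. Krauthgamer, J. Lee, M. Mendel, A. Naor. Measured descent: a new embedding method for finite metrics. *GAFA*, 2005.
- [KLT22] T. C. Kwok, L. C. Lau, K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. arXiv:2203.06168.
- [LL86] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- [LLC21] B. Li, Z. Li, Y. Chi. DESTRESS: Computation-optimal and communication-efficient decentralized nonconvex finite-sum optimization. arXiv:2110.01165.
- [LY22] L. Luo, H. Ye. An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization. arXiv:2210.13931.
- [OT06] A. Olshevsky, J. Tsitsiklis. Convergence speed in distributed consensus and control. arXiv:math/0612682.
- [OZ21] S. Olesker-Taylor, L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
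- [Roc05] S. Roch. Bounding fastest mixing. *Electron. Commun. Probab.*, 2005.
- [XB04] L. Xiao, S. Boyd. Fast linear iterations for distributed averaging. *Systems & Control Letters*, 2004.

## A Proof of Theorem 1

For a signed Laplacian $M$ and vectors $x_1,\dots,x_n$ in a real Hilbert space, put
$$\mathcal Q(x)=\sum_{i,j}M_{ij}\langle x_i,x_j\rangle=-\frac12\sum_{i,j}M_{ij}\|x_i-x_j\|^2. \tag{3}$$
Given radii $r_i\ge0$, call $x$ *admissible* if $\|x_i-x_j\|\le\max(r_i,r_j)$ on every edge. The following lemma is the core of the paper and is proved in Appendix D.

**Lemma 1 (Energy bound).** There is a universal $C_0$ such that every admissible $x$ satisfies $\mathcal Q(x)\le C_0\log n\sum_im_ir_i^2$.

Take $M=\mathcal L(W)/2$. Write any $Z\succeq0$ as the Gram matrix of vectors $x_i$. Linear programming duality gives
$$\max_{p\in\mathcal P}\operatorname{tr}(L_pZ)=\min\Big\{\sum_im_ic_i:\ c\ge0,\ \ c_i+c_j\ge\|x_i-x_j\|^2\text{ on every edge}\Big\}.$$
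For an optimal $c$, the family $x$ is admissible with radii $r_i=\sqrt{2c_i}$. By Lemma 1,
$$\operatorname{tr}(MZ)\le2C_0\log n\cdot\max_{p\in\mathcal P}\operatorname{tr}(L_pZ).$$

Apply the minimax theorem to the function $\operatorname{tr}\big((2C_0\log n\cdot L_p-M)Z\big)$ on the compact convex sets $\mathcal P$ and $\{Z\succeq0:\operatorname{tr}Z=1\}$. It yields a single $p\in\mathcal P$ with $M\preceq2C_0\log n\cdot L_p$. Equivalently, $\mathcal L(W)\preceq8C_0\log n\cdot L_p/2$, so the optimum in Algorithm 1 is $\gtrsim1/\log n$. The claims about gaps follow from (1) and (2). ∎

## B Proof of Theorem 2

We build a hierarchy of $J\asymp\log q$ levels between two very large agents. Level $j$ contributes an amount proportional to $j$ to the signed conductance between them. With nonnegative weights, each level contributes only a constant.

### B.1 The data split

Label the grid by $\{0,\dots,q-1\}^2$. Set $J=\lfloor\log_2(q-1)\rfloor-1\ge1$ and $T=2^J$.

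For an integer $0<t<T$, let $j(t)\in\{1,\dots,J\}$ be such that $t$ is an odd multiple of $2^{j(t)-1}$. Put $t^\pm=t\pm2^{j(t)-1}$, so that $t$ is the midpoint of the dyadic interval $[t^-,t^+]$. Also set $j(0)=j(T)=J+1$.

The *hubs* are the vertices $h_t=(2t,2j(t))$ for $0<t<T$. The *wires* $A_0,\dots,A_T$ are built as follows.

- The wire $A_t$ contains the column $\{2t\}\times\{0,\dots,2j(t)-1\}$.
- For each hub $h_t$, the part of row $2j(t)$ strictly between abscissas $2t^-$ and $2t$ is added to $A_{t^-}$. The part strictly between $2t$ and $2t^+$ is added to $A_{t^+}$.

We have $j(t^\pm)>j(t)$, while $j(s)<j(t)$ for all $s\ne t$ strictly between $t^-$ and $t^+$. Hence the wires are connected, disjoint and pairwise nonadjacent. The left, lower and right neighbors of $h_t$ lie in $A_{t^-}$, $A_t$ and $A_{t^+}$ respectively. Call a vertex *idle* if it is neither a hub nor in a wire. All other neighbors of a hub are idle.

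Let $o=(0,0)$ and $o'=(2T,0)$, and set
$$m_i=\begin{cases}n^7,& i\in\{o,o'\},\\ n^2,& i\text{ is any other wire vertex},\\ 2^{-j(t)},& i=h_t,\\ n^{-2},& i\text{ is idle}.\end{cases}$$
Multiplying by $Tn^2$ turns these into integers at most $n^{10}$, without changing either gap.

### B.2 Nonnegative weights

If $P$ is a nonnegative mixing matrix, then $\mathcal L(P)=L_p$ with $p_{ij}=(m_iP_{ij}+m_jP_{ji})/2$, and $p\in\mathcal P$.

Let $u=t/T$ on $A_t$ and at $h_t$, and let $u=0$ at idle vertices. Edges touching an idle vertex contribute at most $n\cdot n^{-2}$ to $u^\top L_pu$. Every other edge with a nonzero difference joins a hub to a wire. There are $T/2^j$ hubs of level $j$, so
$$u^\top L_pu\le\frac1n+\sum_{j=1}^J\frac T{2^j}\,2^{-j}\Big(\frac{2^{j-1}}T\Big)^2\le\frac{5J}{4T}.$$
Since $\operatorname{Var}_m(u)\ge n^7/2$, inequality (1) gives
$$\gamma_+\lesssim\frac{J}{Tn^7}. \tag{4}$$

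### B.3 Signed weights

For a hub $h=h_t$ of level $j$, let $\ell,b,r$ be its left, lower and right neighbors, and put $a=j/16$. Define
$$Q_t(u)=a(u_h-u_\ell)^2+a(u_h-u_r)^2+(1-2a)(u_h-u_b)^2.$$
Let $S_{\rm wire}(u)$ be the sum of $(u_i-u_k)^2$ over the edges inside wires, and $S_{\rm all}(u)$ the same sum over all edges. Our quadratic form is
$$Q(u)=\sum_{0<t<T}2^{-j(t)}Q_t(u)+n^2S_{\rm wire}(u)+n^{-3}S_{\rm all}(u).$$
Its matrix is supported on $\mathcal G$ and annihilates $\mathbf 1$.

**Upper bound on $Q$.** The coefficient of $u_h^2$ in $Q_t$ is exactly one, so
$$Q_t(u)\le2u_h^2+O(j^2)(u_\ell^2+u_b^2+u_r^2).$$
Moreover, $j^22^{-j}=O(1)$, degrees within the grid are at most four, and $n^{-3}S_{\rm all}(u)\le2n^{-2}\sum_iu_i^2$. Since every $m_i\ge n^{-2}$, we get $Q(u)\le C_1\|u\|_m^2$ for a universal $C_1$.

**Lower bound on $Q$.** Put $d_1'=u_b-u_\ell$ and $d_2'=u_r-u_b$. Completing the square gives
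$$Q_t=\big(u_h-u_b+a(d_1'-d_2')\big)^2+a(d_1'^2+d_2'^2)-a^2(d_1'-d_2')^2.$$

Let $v_t=u_{(2t,0)}$ and $\omega=\max_t\max_{i\in A_t}|u_i-v_t|$. Cauchy–Schwarz along a path in a wire gives $\omega^2\le nS_{\rm wire}$. The numbers $d_1=v_t-v_{t^-}$ and $d_2=v_{t^+}-v_t$ are within $2\omega$ of $d_1'$ and $d_2'$. Therefore
$$Q_t\ge\widetilde Q_t-(8a+32a^2)\omega^2,\qquad \widetilde Q_t:=\frac a2(d_1^2+d_2^2)-2a^2(d_1-d_2)^2.$$
Because $2^{-j}(8a+32a^2)\le1$, the total error in $Q$ is at most $n\omega^2\le n^2S_{\rm wire}$.

Set $\beta_j=j(j+1)/128$. Then $\beta_j=\beta_{j-1}+a/4$ and $\beta_j\ge2a^2$, so
$$2^{-j}\widetilde Q_t+\frac{\beta_{j-1}}{2^{j-1}}(d_1^2+d_2^2)=\frac{\beta_j(d_1+d_2)^2+(\beta_j-2a^2)(d_1-d_2)^2}{2^j}\ge\frac{\beta_j}{2^j}(v_{t^+}-v_{t^-})^2.$$
These inequalities telescope over the dyadic intervals, with $\beta_0=0$. We obtain
$$Q(u)\ge\frac{J^2}{128T}(u_o-u_{o'})^2+n^{-3}S_{\rm all}(u).$$

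**The gap.** Connectivity gives $(u_i-u_o)^2\le nS_{\rm all}(u)$ for all $i$. Hence
$$\operatorname{Var}_m(u)\le n^7(u_o-u_{o'})^2+n^4S_{\rm all}(u)\le\frac{128Tn^7}{J^2}\,Q(u).$$
The matrix of $Q/C_1$ is a signed Laplacian, so (2) gives $\gamma_\pm\gtrsim J^2/(Tn^7)$. Comparing with (4) completes the proof. ∎

## C Proofs of Fact 1 and the Corollaries

**Fact 1.** Let $W$ attain $\gamma_\pm$, and put $M=\mathcal L(W)/2$. On a tree, testing $M\succeq0$ on the indicator of one side of an edge $\{i,j\}$ gives $M_{ij}\le0$. Also $M_{ii}\le m_i$. So $I-D^{-1}M$ is nonnegative, and its gap is at least $\gamma_\pm/2$.

If all $m_i=1$, each row of $M$ has Euclidean norm at most one. The weights $p_{ij}=\max(-M_{ij},0)/\sqrt\Delta$ then lie in $\mathcal P$, and $M\preceq\sqrt\Delta\,L_p$. Apply (1) and (2). ∎

**Corollary 1.** Only the lower bound for equal splits remains. Take a grid instance from Theorem 2 with $n_0$ agents. Replace agent $i$ by a clique of $m_i$ agents, and join the cliques of adjacent agents completely. The new graph has at most $n_0^{11}$ agents; give it the equal split.

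Let $U$ copy each coordinate across its clique. This is an isometry from $\|\cdot\|_m$ to the Euclidean norm, and its adjoint $U^*$ averages over cliques. The maps $W\mapsto UWU^*$ and $\widehat W\mapsto U^*\widehat WU$ send mixing matrices to mixing matrices, preserve nonnegativity, and do not increase the rate. Both gaps are therefore unchanged. ∎

**Corollary 2.** Put $m_i=|v_i|^2$ and $K=\operatorname{diag}(v)^*H\operatorname{diag}(v)$. Both $K$ and its complex conjugate lie between $0$ and $D$ and annihilate $\mathbf 1$. So $M=\operatorname{Re}K$ is a signed Laplacian with $K\preceq2M$. Apply Theorem 1 to $I-D^{-1}M$ and take $H'=D^{-1/2}\mathcal L(P)D^{-1/2}$. The eigenvalue bounds follow because $D^{-1/2}KD^{-1/2}$ is unitarily equivalent to $H$. ∎

## D Proof of Lemma 1

The weights in (3) have both signs, so upper bounds on the distances cannot be substituted into the sum. Instead, we write the squared distances exactly as inner products and apply Cauchy–Schwarz to $\mathcal Q$.

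Fix a set $X\subset\mathbb R^k$ of at most $n$ points. Let $g$ be a standard Gaussian vector in $\mathbb R^k$.

### D.1 An entropy bound over all scales

For a probability measure $\mu$ on $X$, let $b_\mu$, $C_\mu$ and $\operatorname{Ent}(\mu)$ be its mean, covariance and Shannon entropy. For $\sigma>0$ define
$$\Psi_\sigma(z)=\max_\mu\Big\{\langle z,b_\mu\rangle-\tfrac14\|b_\mu\|^2-\tfrac14\sum_{c\in X}\mu(c)\|c\|^2+4\sigma^2\operatorname{Ent}(\mu)\Big\}.$$
The objective is strongly concave in $\mu$, and the maximizer has full support. By the implicit function theorem, the maximizer depends smoothly on $z$. Denote its mean by $\Pi_\sigma(z)$, so that $\Pi_\sigma=\nabla\Psi_\sigma$.

The optimality condition is
$$\mu(c)\propto\exp\Big(\frac{\langle z-b_\mu/2,c\rangle-\|c\|^2/4}{4\sigma^2}\Big).$$
Differentiating it gives $\nabla\Pi_\sigma=(I+A/2)^{-1}A$ with $A=C_\mu/(4\sigma^2)$. Consequently
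$$0\preceq\nabla\Pi_\sigma\preceq2I,\qquad\operatorname{tr}\nabla\Pi_\sigma\le\frac{\operatorname{tr}C_\mu}{4\sigma^2}. \tag{5}$$
In particular, $z\mapsto\Pi_\sigma(z)-z$ is $1$-Lipschitz. Hence the relative error
$$\delta_\sigma(y)=\sigma^{-1}\big(\mathbb E\|\Pi_\sigma(y+\sigma g)-y\|^2\big)^{1/2}$$
is a $(1/\sigma)$-Lipschitz function of $y\in\mathbb R^k$.

**Lemma 2 (Sum of relative errors).**

(a) For every $y\in X$, we have $\sum_{\sigma\in2^{\mathbb Z}}\delta_\sigma(y)^2\le11\log n$.

(b) If $\|y-y'\|\le\sigma$, then $\|y-y'\|\le2\sigma(\delta_\sigma(y)+\delta_\sigma(y'))$.

*Proof.* (a) Define
$$\Phi_\sigma=\max_\mu\Big\{\frac{\langle g,b_\mu-y\rangle}\sigma-\frac{\|b_\mu-y\|^2}{2\sigma^2}-\frac{\operatorname{tr}C_\mu}{4\sigma^2}+4\operatorname{Ent}(\mu)\Big\}.$$
Its maximizer $\mu$ is that of $\Psi_\sigma(y+\sigma g)$. Using this $\mu$ as a candidate in $\Phi_{2\sigma}$ gives
$$\Phi_{2\sigma}-\Phi_\sigma\ge-\frac{\langle g,b_\mu-y\rangle}{2\sigma}+\frac{3\|b_\mu-y\|^2}{8\sigma^2}+\frac{3\operatorname{tr}C_\mu}{16\sigma^2}.$$
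Gaussian integration by parts and (5) give $\mathbb E\langle g,b_\mu-y\rangle\le\mathbb E\operatorname{tr}C_\mu/(4\sigma)$. Thus
$$\mathbb E\Phi_{2\sigma}-\mathbb E\Phi_\sigma\ge\tfrac38\delta_\sigma(y)^2.$$
The point mass at $y$ shows that $\Phi_\sigma\ge0$. Also $\limsup_{\sigma\to\infty}\mathbb E\Phi_\sigma\le4\log n$. Summing over dyadic $\sigma$ proves (a).

(b) The laws of $y+\sigma g$ and $y'+\sigma g$ are within total variation distance $1/2$. Couple samples $z,z'$ from them so that $z=z'$ with probability at least $1/2$. On that event,
$$\|y-y'\|\le\|\Pi_\sigma(z)-y\|+\|\Pi_\sigma(z')-y'\|.$$
Taking expectations proves (b). ∎

### D.2 Exact factorization at one scale

**Lemma 3 (Local factorization).** For each $\sigma>0$ there are maps $F_\sigma,G_\sigma$ from $\mathbb R^k$ to a Hilbert space such that:

(a) $\langle F_\sigma(x),G_\sigma(y)\rangle=\|x-y\|^2$ whenever $\|x-y\|\le\sigma$;

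(b) $\|F_\sigma(x)\|\lesssim\sigma$ and $\|G_\sigma(y)\|\lesssim\sigma(1+\delta_\sigma(y))^2$;

(c) $\|G_\sigma(y)-G_\sigma(y')\|\lesssim(1+\delta_\sigma(y)+\delta_\sigma(y'))\|y-y'\|$ for all $y,y'$.

*Proof.* By rescaling $X$, assume $\sigma=1$ and drop the subscript. Put $\kappa(y)=(4+\delta(y)^2)^{1/2}$, which is $1$-Lipschitz. Define the following smooth functions of $(y,g)$:
$$\xi_\pm=\Pi(y\pm g)-y,\qquad S=\big(4+\tfrac12\|\xi_+\|^2+\tfrac12\|\xi_-\|^2\big)^{1/2},$$
$$\phi=\tfrac12\big(\Psi(y+g)-\Psi(y-g)\big),\qquad e=\langle g,y\rangle-\phi.$$
Then $S\ge2$ and $\mathbb ES^2=\kappa^2$. By (5), $S$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $g$. Both gradients
$$\nabla_y\phi=\tfrac12(\xi_+-\xi_-),\qquad\nabla_ge=-\tfrac12(\xi_++\xi_-)$$
have norm at most $S$.

**Moments.** We use the Gaussian Poincaré inequality [Pis86]: for $1\le\nu<\infty$ and smooth $f$,
$$\mathbb E|f(g)-\mathbb Ef(g)|^\nu\le C_\nu\,\mathbb E\|\nabla f(g)\|^\nu,$$
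where $C_\nu$ does not depend on the dimension. Only finitely many values of $\nu$ are needed below.

Applied to $S$, it gives $\|S-\kappa\|_{L^\nu}\lesssim1$, since $0\le\kappa-\mathbb ES\le(\operatorname{Var}S)^{1/2}$. Hence $\|S\|_{L^\nu}\lesssim\kappa$. Since $\kappa/S\le1+|S-\kappa|$, we also get $\|\kappa/S\|_{L^\nu}\lesssim1$.

The function $e$ is odd in $g$, so it has mean zero and $\|e\|_{L^\nu}\lesssim\kappa$. For a unit vector $v$, the derivative $\partial_v\phi=\langle\nabla_y\phi,v\rangle$ is odd and $2$-Lipschitz in $g$. Setting $B=1+|e|/S$ and using Hölder's inequality, we obtain
$$\|S\|_{L^\nu}\lesssim\kappa,\qquad\|B\|_{L^\nu}\lesssim1,\qquad\|\partial_v\phi\|_{L^\nu}\lesssim1. \tag{6}$$

**Construction.** Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one on $[\frac12,3]\times[-4,4]$ and vanishes outside $[\frac14,4]\times[-5,5]$.

Our Hilbert space consists of square-integrable functions of $g$ with values in $\ell_2$. The coordinates of $\ell_2$ are arranged in blocks of three, indexed by $(\lambda,a)\in2^{\mathbb Z}\times\mathbb Z$. In block $(\lambda,a)$, write $t(y)=\langle g,y\rangle/\lambda-a$ and set
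$$G(y)_{\lambda,a}=\lambda^2\,\chi\Big(\frac{S(y)}\lambda,\frac{\phi(y)}\lambda-a\Big)\,\big(1,\ t(y),\ t(y)^2\big).$$
For each $g$, the vector $F(x)$ has one nonzero block. It is the block with $\lambda\le S(x)<2\lambda$ and $a=\lfloor\phi(x)/\lambda\rfloor$, and it equals $\big(t(x)^2,\,-2t(x),\,1\big)$.

**Part (a).** The block chosen by $x$ has $\lambda\ge2$. On the unit ball around $x$ we therefore have $S\in[\lambda/2,3\lambda]$. Since $\|\nabla_y\phi\|\le S$, we also have $|\phi/\lambda-a|\le4$ there. The cutoff thus equals one, and the inner product in $\ell_2$ is
$$\lambda^2(t(x)-t(y))^2=\langle g,x-y\rangle^2 .$$
Its expectation is $\|x-y\|^2$.

**Parts (b) and (c).** For each $(y,g)$, at most $55$ blocks meet the support of the cutoff. In each of them, $S/4\le\lambda\le4S$ and $|t|\le5+|e|/\lambda\le5B$. Pointwise in $g$, it follows that
$$\|F\|_{\ell_2}\lesssim B^2,\qquad\|G\|_{\ell_2}\lesssim S^2B^2,\qquad\|\partial_vG\|_{\ell_2}\lesssim SB^2\big(1+|\partial_v\phi|+|\langle g,v\rangle|\big).$$
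By (6) and Hölder's inequality, the three Hilbert norms are $O(1)$, $O(\kappa^2)$ and $O(\kappa)$. This proves (b).

For (c), put $K=\kappa(y)+\kappa(y')$. If $\|y-y'\|\le K$, then $\kappa\le2K$ on the segment from $y$ to $y'$, and we integrate the derivative bound. Otherwise, $\|G(y)\|+\|G(y')\|\lesssim K^2\le K\|y-y'\|$. ∎

### D.3 Combining the scales

We may assume that all radii are integer powers of $16$. Rounding positive radii up costs a constant factor, and zero radii can be replaced by arbitrarily small powers.

Put $R^2=\sum_im_ir_i^2$. Let $\Gamma^2$ be the supremum of $\mathcal Q$ over all admissible families, which is finite by (3). We will prove
$$\Gamma^2\lesssim R\,\Gamma\sqrt{\log n}+R^2\log n. \tag{7}$$
This implies $\Gamma^2\lesssim R^2\log n$, which is Lemma 1.

Fix an admissible $x$. We may assume it lies in some $\mathbb R^k$, and we take $X=\{x_1,\dots,x_n\}$. For each value $r$ of the radii, let $\mathcal V_r=\{i:r_i=r\}$. From now on, $\delta_r,F_r,G_r$ denote the objects above at scale $\sigma=16r$.

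There may be $n$ distinct radii, so the additive $1$ in Lemma 3(c) cannot be summed over scales. The first two steps remove it.

**Step 1: modifying the factorization.** Call $y\in X$ *flat at scale $r$* if $\delta_r(y)\le1/64$. By Lemma 2(b), two flat points within distance $16r$ are within distance $r$. The flat points therefore form clusters of diameter at most $r$, at mutual distance more than $16r$.

In each cluster, choose a point minimizing $\delta_r$ as its *center*. Let $d_r(y)$ be the minimum of $6r$ and the distance from $y$ to the set of centers, with $d_r\equiv6r$ if there are none. Then
$$d_r(y)\le384\,r\,\delta_r(y)\qquad(y\in X). \tag{8}$$
For nonflat $y$ this follows from $d_r\le6r$. For flat $y$ it follows from Lemma 2(b) and the choice of center.

Define
$$\eta_r(y)=\min\{1,\max\{0,\,d_r(y)/r-1\}\},\qquad \widetilde G_r(y)=\big(\eta_r(y)G_r(y),\ d_r(y)^2/r\big).$$
We claim that, for $y,y'\in X$,
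$$\|\widetilde G_r(y)\|\lesssim r\log n,\qquad\|\widetilde G_r(y)-\widetilde G_r(y')\|\lesssim(\delta_r(y)+\delta_r(y'))\|y-y'\|. \tag{9}$$
The first bound follows from Lemmas 2(a) and 3(b). For the scalar component, the second bound follows from (8), because $d_r$ is $1$-Lipschitz.

The vector component vanishes at flat points, so we may assume $\delta_r(y)+\delta_r(y')>1/64$. Order the points so that $\eta_r(y)\le\eta_r(y')$, and write the difference as
$$\eta_r(y')\big(G_r(y)-G_r(y')\big)+\big(\eta_r(y)-\eta_r(y')\big)G_r(y).$$
Lemma 3(c) bounds the first term. The second vanishes unless $y$ is within $2r$ of a center. In that case $\delta_r(y)\le1$, so $\|G_r(y)\|\lesssim r$. Since $\eta_r$ is $(1/r)$-Lipschitz, the second term is $O(\|y-y'\|)$. This proves (9).

**Step 2: moving points to centers.** If $d_{r_i}(x_i)\le4r_i$, call $i$ *moved* and let $y_i$ be the nearest center at scale $r_i$. Otherwise let $y_i=x_i$. Then $y_i\in X$ and $\|y_i-x_i\|\le4r_i$. On every edge, $\|y_i-y_j\|\le9\max(r_i,r_j)$.

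Put $f_i=(0,r_i)$ if $i$ is moved, and $f_i=(F_{r_i}(x_i),0)$ otherwise. In both cases $\|f_i\|\lesssim r_i$. We claim that
$$\langle f_i,\widetilde G_r(y_j)\rangle=\|y_i-y_j\|^2\quad\text{on every edge with }r_j<r_i=r. \tag{10}$$
Indeed, $r_j\le r/16$ gives $\|y_j-x_i\|\le2r$. If $i$ is moved, then $\|y_j-y_i\|\le6r$ and all other centers are farther from $y_j$, so $d_r(y_j)=\|y_j-y_i\|$. If $i$ is not moved, then $d_r(y_j)\ge2r$, so $\eta_r(y_j)=1$ and Lemma 3(a) applies.

**Step 3: bounding the energy.** Since $0\preceq M\preceq D$, any Hilbert-valued families $u,w$ satisfy
$$\Big|\sum_{i,j}M_{ij}\langle u_i,w_j\rangle\Big|\le\sqrt{\mathcal Q(u)\mathcal Q(w)},\qquad\mathcal Q(u)\le\sum_im_i\|u_i\|^2. \tag{11}$$
In particular, $\mathcal Q(x)\le2\mathcal Q(y)+32R^2$. By (3), Lemma 3(a) and (10),
$$\mathcal Q(y)=-\frac12\sum_r\sum_{i,j\in\mathcal V_r}M_{ij}\langle F_r(y_i),G_r(y_j)\rangle-\sum_r\sum_{i\in\mathcal V_r}\ \sum_{j:\,r_j<r}M_{ij}\langle f_i,\widetilde G_r(y_j)\rangle.$$

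Let $R_r^2=r^2\sum_{i\in\mathcal V_r}m_i$, so that $\sum_rR_r^2=R^2$. By (11) and Lemmas 2(a) and 3(b), the first sum is $O(R^2\log n)$.

In the second sum, write the range $\{j:r_j<r\}$ as all $j$ minus $\{j:r_j\ge r\}$. Let $w^r$ be the family $(\widetilde G_r(y_j))_j$. By (9) and (11), the second sum is at most a constant times
$$\sum_rR_r\Big[\mathcal Q(w^r)^{1/2}+r\log n\Big(\sum_{j:\,r_j\ge r}m_j\Big)^{1/2}\Big]\lesssim R\Big(\sum_r\mathcal Q(w^r)\Big)^{1/2}+R^2\log n.$$
Here we used Cauchy–Schwarz and $\sum_{r\le r_j}r^2\le2r_j^2$.

Finally, (9) and Lemma 2(a) show that, on every edge,
$$\sum_r\|w_i^r-w_j^r\|^2\lesssim\log n\cdot\|y_i-y_j\|^2\lesssim\log n\cdot\max(r_i,r_j)^2.$$
So the direct sum $\bigoplus_rw^r$ becomes admissible after division by a constant multiple of $\sqrt{\log n}$. By the definition of $\Gamma$,
$$\sum_r\mathcal Q(w^r)\lesssim\Gamma^2\log n .$$

Combining these bounds gives $\mathcal Q(x)\lesssim R\,\Gamma\sqrt{\log n}+R^2\log n$. Taking the supremum over admissible $x$ proves (7), and hence Lemma 1. ∎
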